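# The Gambler's Problem in General: Two Outcomes Force a Singular Value Function, Three Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value function of the Gambler's problem is singular: it increases strictly, yet its derivative vanishes almost everywhere. Wang, Li, Li and Chan (2020) asked how far this extends to other Markov decision processes (MDPs). We show that it holds for every finite list of unfavorable two-outcome games and every discount factor, and that it persists on an open set of nonlinear MDPs. For a general monotone reward in these MDPs, a finite nonzero derivative can occur only at states where a bounded number of rounds is optimal. The proof uses no knowledge of the optimal policy. We then show that two outcomes is the exact limit. Any undiscounted two-outcome casino can be enlarged by finitely many unfavorable three-outcome games so that its value changes arbitrarily little and becomes piecewise linear on every compact subinterval of $(0,1)$.

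## 1 Introduction

In the Gambler's problem (Sutton & Barto, 2018, Example 4.3), a player makes unfavorable double-or-nothing bets in order to reach a target. Wang et al. (2020) studied its optimal value function through an exact formula. They argued that its irregularity matters for function approximation and gradient-based algorithms, and they expected similar behavior in many other problems.

Their formula is available because one simple policy, bold play, is optimal. Dubins & Savage (1965) proved this for a single undiscounted table with arbitrary odds, and found its value to be singular (see also Billingsley, 1983). This route does not go far. With discounting, bold play can fail even for one table (Chen & Zame, 1979), and for several tables we know of no general description of the optimal policy. Nor is it clear that singularity should survive: with a continuum of tables, all with house edge $e$, the value is the smooth function $1-(1-s)^{1-e}$ (Shepp, 2006).

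Later results on irregular value functions concern specially constructed MDPs (Dong et al., 2020), the returns of given policies (Wang, Herbert & Gao, 2023; Harder & Peitz, 2024), or a fixed betting rule (Guha Roy et al., 2025). We treat the optimal value function for a whole class of problems whose optimal policies are unknown.

A *table* is a finitely supported random variable $X$ with $\min X=-1$ and $\max X>0$. A *casino* is a finite nonempty list of tables, each with $\mathbb E X<0$. At capital $s$ the gambler chooses a table and a stake $0\le a\le s$, and moves to $s+aX$. Reaching a capital of at least $1$ earns reward $1$, discounted by $\gamma$ per round.

**Proposition 1 (first part).** *Let $0<\gamma\le1$. If every table of a casino has two outcomes, its optimal value function is strictly increasing and has derivative zero almost everywhere.*

Neither linear payoffs nor this particular reward is essential. Section 3 defines *win–lose MDPs*, in which payoffs may depend nonlinearly on the capital and the stake, and the agent may stop and collect a nondecreasing reward $g(s)$. The conditions (ABC) stated there cover all two-outcome casinos and all their sufficiently small smooth perturbations.

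**Theorem 6.** *Let $V$ be the optimal value function of a win–lose MDP satisfying (ABC).*

1. *If $V$ has a finite nonzero derivative at $s\in(0,1)$, then some optimal policy from $s$ stops within a bounded number of rounds.*
2. *If $g$ takes finitely many values, there are only countably many such $s$. Hence $V'=0$ almost everywhere.*
3. *If $g$ is the indicator of the target, $V$ is strictly increasing, and it is continuous when $\gamma=1$.*

One might now expect every casino to have a singular value function. This is false. Call a continuous function on $[0,1]$ a *polygon* if, on each compact subinterval of $(0,1)$, it consists of finitely many linear pieces with positive slopes.

**Theorem 12.** *Let $\gamma=1$ and $\varepsilon>0$, and let $V$ be the optimal value function of a casino of two-outcome tables. One can add finitely many unfavorable three-outcome tables so that the new optimal value function $U$ is a polygon and $V\le U\le V+\varepsilon$.*

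In particular, $U$ is absolutely continuous, locally Lipschitz on $(0,1)$, and has a positive derivative off a discrete subset of $(0,1)$. The theorem applies to the original Gambler's problem.

**Intuitive descriptions.** With two outcomes, the gambler can adjust the stake so that a small change of capital goes entirely to one outcome. Repeating this sends the change down a single branch of the game, where it grows until it is as large as a bet. That bet is unfavorable, so adding money there gains more per unit than removing money loses. Back at the initial state, a slope on the right must then exceed a slope on the left by a fixed factor, at arbitrarily small scales.

With three outcomes, the stake can hold only one outcome fixed. We use tables with one loss and two nearly equal prizes. The larger prize passes the target, and the smaller one lands on a linear piece just below it. Their two probabilities let us prescribe both the value and the slope at the current state.

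**Optimal policies.** The proof of Theorem 6 does not identify a policy. In Theorem 12 an optimal policy is explicit. The state space splits into finitely many intervals, with one table for each. The gambler stakes everything, except on the last interval, where the stake is just enough to reach the target.

### 1.1 Preliminaries

A nonnegative function $f$ is *excessive* if $f(s)\ge\gamma\,\mathbb E f(s')$ for every state $s$ and every action, where $s'$ is the next state. A bet with nonzero stake is *conserving* for $f$ if equality holds.

The optimal value function is the least excessive function that majorizes the reward (Dubins & Savage, 1965). Indeed, it is the increasing limit of the finite-horizon values
$$V_0=g,\qquad V_{n+1}=\max\{g,\ \sup\gamma\,\mathbb E V_n(s')\}.$$
Each $V_n$ lies below every excessive majorant of $g$, and the limit is excessive. In a casino, functions are extended by the value $1$ on $[1,\infty)$.

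A number $\lambda$ is a *supergradient* of $f$ at $z\in(0,1)$ if $f(z+h)\le f(z)+\lambda h+o(|h|)$ as $h\to0$.

### 1.2 Implications

The first implication concerns algorithms that differentiate a critic with respect to the action. By Proposition 1, in every two-outcome casino the exact optimal critic has gradient zero at almost every state and stake. Discounting, changing the odds, or offering more such games cannot repair this.

The second concerns function approximation. In these problems, any sequence of smooth or ReLU approximations that converges to $V$ has derivatives whose mean square diverges on every interval. A uniform bound on a gradient penalty is therefore incompatible with convergence.

The third is that closeness of values says nothing about these phenomena. By Theorem 12, extra actions worth at most $\varepsilon$ can turn a singular value function into a polygon.

## 2 Fixed-Odds Case

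A two-outcome table wins $(1-r)/r$ times the stake with probability $w$, where $0<w<r<1$. If $x$ and $y$ are the capitals after a loss and after a win, the current capital is $(1-r)x+ry$. The next statement follows from Theorem 6, which is proved in Section 4.1.

**Proposition 1.** *Let $0<\gamma\le1$. If every table of a casino has two outcomes, its optimal value function $V$ is strictly increasing and has derivative zero almost everywhere. For each table, $Q(s,a)=\gamma\,\mathbb E V(s+aX)$ has gradient zero at almost every $(s,a)$. If absolutely continuous functions $f_k$ converge pointwise to $V$ on a nondegenerate interval $I\subseteq[0,1]$, then $\int_I|f_k'|^q\to\infty$ for every $q>1$.*

*Proof.* With bets restricted to $y\le1$, the casino is a win–lose MDP with $M_i(x,y)=(1-r_i)x+r_iy$, and (ABC) holds with $D=0$. Its value function is nondecreasing. A bet with $y>1$ is therefore no better than the smaller stake that gives $y=1$, so the restriction does not change the value. Theorem 6 gives the first assertion. The second follows because a nonzero linear functional pulls null sets back to null sets.

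If $\int_I|f_k'|^q$ were bounded along a subsequence, Hölder's inequality would make that subsequence uniformly absolutely continuous. Then $V$ would be absolutely continuous on $I$, hence constant there, a contradiction. ∎

## 3 Setting

A *win–lose MDP* has state space $[0,1]$, a discount factor $0<\gamma\le1$, and a nondecreasing right-continuous reward $g:[0,1]\to[0,\infty)$. It has finitely many tables $(w_i,M_i)$. Here $0<w_i<1$, and $M_i$ is a $C^2$ function on $\{0\le x\le y\le1\}$ with $M_i(x,x)=x$.

At state $s$ the agent may stop and collect $g(s)$. Otherwise it chooses a *bet* $(i,x,y)$ with $M_i(x,y)=s$, and moves to $y$ with probability $w_i$ and to $x$ with probability $1-w_i$. Thus $M_i(x,y)$ is the price of the pair of outcomes, and $x=y$ is the zero stake. Never stopping earns nothing.

We assume the following for all tables, with constants $\rho>0$, $\kappa>1$ and $D\ge0$. First, each outcome accounts for part of the price:
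$$\rho\le\partial_xM_i\le1-\rho,\qquad \rho\le\partial_yM_i\le1-\rho.\tag{A}$$
Second, the bets are unfavorable:
$$(1-w_i)\,(M_i(x,y)-x)\ \ge\ \kappa\,w_i\,(y-M_i(x,y)).\tag{B}$$
Third, any convexity of the price is small relative to the house advantage:
$$\partial_{xx}M_i\le D\,\partial_xM_i,\qquad \partial_{yy}M_i\le D\,\partial_yM_i,\qquad e^{D/\rho}<\kappa.\tag{C}$$

Condition (C) places no limit on concavity. For a two-outcome casino, the constants can be chosen with room to spare. Hence (ABC) persists under small changes of the $w_i$ and $C^2$-small changes of the $M_i$ that keep $M_i(x,x)=x$.

## 4 Analysis

### 4.1 Analysis of Two Outcomes

Throughout this section (ABC) holds. Lemma 3 finds a conserving bet at each non-stopping state with a positive supergradient. Lemma 4 shows that such bets cannot continue forever.

**Lemma 2 (Regularization).** *$V$ is nondecreasing. Define $W(s)=V(s+)$ for $s<1$ and $W(1)=V(1)$. Then $W$ is an upper semicontinuous excessive majorant of $g$, with $W(0)=g(0)$ and $W(1)=g(1)$.*

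*Proof.* Moving $(x,y)$ along the segment to $(1,1)$ raises the price continuously and strictly to $1$, and lowers neither outcome. By induction each $V_n$ is nondecreasing, and so is $V$. Letting a point of that segment tend to $(x,y)$ in the excessivity inequality for $V$ gives the inequality for $W$. The function $W$ is nondecreasing and right-continuous, hence upper semicontinuous.

At $s=1$ only the zero stake is available. By (B) the capital is a nonnegative supermartingale, so $V(s)\le g(\sqrt s)+\sqrt s\,g(1)$. This gives $W(0)=g(0)$. ∎

In the rest of this section, "conserving" refers to $W$ and requires $x<y$. The existence of such a bet needs proof, because when $\gamma=1$ the zero stake always attains the Bellman maximum. We adapt the local modification used in Perron's method for viscosity solutions (Crandall, Ishii & Lions, 1992).

**Lemma 3 (Existence of a bet).** *If $W$ has a supergradient $\lambda>0$ at $z\in(0,1)$ and $W(z)>g(z)$, then there is a conserving bet at $z$.*

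*Proof.* Choose $\epsilon>0$ with $\lambda+\epsilon\le\kappa(\lambda-\epsilon)$, and put
$$\phi(s)=W(z)+\lambda(s-z)+\epsilon|s-z|.$$
The slopes of $\phi$ are $\lambda\pm\epsilon$, so (B) gives $\mathbb E\phi(s')\le\phi(s)$ for every bet. Since $g$ is upper semicontinuous, there is an interval $I=[z-2\eta,z+2\eta]\subset(0,1)$ on which $\inf(\phi-g)>0$ and
$$W(s)\le\phi(s)-\tfrac\epsilon2|s-z|.$$

Suppose there is no conserving bet at $z$. The bets with $y-x\ge\eta$ form a compact set, and $W$ is upper semicontinuous. So there are $c>0$ and $0<\eta'<\eta$ such that every such bet, made at a state within $\eta'$ of $z$, satisfies $\gamma\,\mathbb EW(s')\le W(z)-c$.

For small $\delta>0$, let $\widetilde W=\min\{W,\phi-\delta\}$ on $I$ and $\widetilde W=W$ elsewhere. Then $\widetilde W\ge g$. We claim that $\widetilde W$ is excessive.

Only states with $\widetilde W(s)<W(s)$ need checking. They satisfy $|s-z|<2\delta/\epsilon$. For small $\delta$ they therefore satisfy $|s-z|<\eta'$ and $\widetilde W(s)\ge W(z)-c$. This handles the bets with $y-x\ge\eta$. Any other bet has both outcomes in $I$, and then
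$$\gamma\,\mathbb E\widetilde W(s')\le\mathbb E\phi(s')-\delta\le\phi(s)-\delta=\widetilde W(s).$$

By minimality, $V\le\widetilde W\le\phi-\delta$ on $I$. Hence $W(z)=V(z+)\le W(z)-\delta$, a contradiction. ∎

Consider a conserving bet $(i,x,y)$ at $z$, and one of its outcomes $z'$, of probability $\pi$. We vary that outcome while holding the other fixed:
$$\psi(t)=M_i(t,y)\ \text{ on }[0,y]\ \text{ if }z'=x,\qquad \psi(t)=M_i(x,t)\ \text{ on }[x,1]\ \text{ if }z'=y.$$
In both cases $\psi$ is defined at every $t\in[0,1]$ with $|t-z'|\le y-x$. Also $\psi(z')=z$, $\rho\le\psi'\le1-\rho$ and $\psi''\le D\psi'$. Subtracting the conserving equality from the excessivity inequality gives
$$W(\psi(t))-W(z)\ \ge\ \gamma\pi\,\big(W(t)-W(z')\big).\tag{1}$$
In particular, if $\lambda>0$ is a supergradient at $z$ and $z'\in(0,1)$, then $\lambda\psi'(z')/(\gamma\pi)>0$ is a supergradient at $z'$.

**Lemma 4 (No infinite branch).** *Let $W$ have a supergradient $\lambda>0$ at $z_0\in(0,1)$. Then there is no infinite sequence of conserving bets $(i_k,x_k,y_k)$ at states $z_k$ with $z_{k+1}\in\{x_k,y_k\}$.*

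*Proof.* Suppose there is one. Let $\psi_k$ be the map above for the outcome $z_{k+1}$, and let $d_k=y_k-x_k$. The positive numbers $(1-\rho)^kd_k$ tend to zero. Hence infinitely many $n$ satisfy
$$(1-\rho)^{n-k}d_n\le d_k\qquad\text{for all }k<n.\tag{2}$$

Fix such an $n$. For $t_n\in[x_n,y_n]$, define $t_k=\psi_k(t_{k+1})$ backwards. This is well defined: (A) gives $|t_n-z_n|\le(1-\rho)d_n$, and then inductively
$$|t_{k+1}-z_{k+1}|\le(1-\rho)^{n-k}d_n\le d_k .$$
So $\Psi=\psi_0\circ\dots\circ\psi_{n-1}$ is defined on all of $[x_n,y_n]$. The chain rule gives
$$0<\Psi'\le(1-\rho)^n,\qquad(\log\Psi')'\le D\sum_{k\ge0}(1-\rho)^k=D/\rho.$$

Put $s^-=\Psi(x_n)$, $s^+=\Psi(y_n)$ and $w=w_{i_n}$, so that $s^-<z_0<s^+$. By the mean value theorem and (B),
$$\frac{s^+-z_0}{z_0-s^-}\le e^{D/\rho}\,\frac{y_n-z_n}{z_n-x_n}\le\frac{e^{D/\rho}}{\kappa}\cdot\frac{1-w}{w}.\tag{3}$$

Iterating (1) gives $W(\Psi(t))-W(z_0)\ge\Pi\,(W(t)-W(z_n))$, with $\Pi>0$ independent of $t$. Average this over $t=x_n$ and $t=y_n$ with weights $1-w$ and $w$. The $n$-th bet is conserving and $\gamma\le1$, so the average on the right is nonnegative. Thus
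$$(1-w)\big(W(z_0)-W(s^-)\big)\le w\big(W(s^+)-W(z_0)\big).$$

As $n\to\infty$ subject to (2), both $s^\pm$ tend to $z_0$. The supergradient inequality then yields
$$(1-w)(\lambda-o(1))(z_0-s^-)\le w(\lambda+o(1))(s^+-z_0).$$
With (3), this forces $\kappa\le e^{D/\rho}$, contrary to (C). ∎

**Lemma 5 (Monotonicity and continuity).** *If $g$ is the indicator of $\{1\}$, then $V$ is strictly increasing. If also $\gamma=1$, then $V$ is continuous.*

*Proof.* By (B), $V(s)\le s$. Also $V(s)>0$ for $s>0$. Indeed, either a bet with $y=1$ is available, or a bet with $x=0$ is, and winning the latter multiplies the capital by at least $1/(1-\rho)$.

**Case (I): $\gamma=1$.** Suppose $V$ is constant on $[a,b]$ with $a<b$. Let $y=\min\{1,\,a+(b-a)/(1-\rho)\}$. Then $M_i(a,y)\in[a,b]$, and excessivity gives $V(y)=V(a)$. Repeating this yields $V(a)=1$, contrary to $V(a)\le a$.

For continuity, (A) and excessivity give
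$$V(y)-V(y-\rho d)\le(1-w_i)\big(V(y)-V(y-d)\big)\qquad(0\le d\le y).$$
Hence $V(y)-V(y-\rho^ky)\le(1-w_i)^k$ for all $y$ and $k$. This excludes jumps in $(0,1]$, and $V(s)\le s$ excludes a jump at $0$.

**Case (II): $\gamma<1$.** By compactness of the set of bets, each $V_n$ is upper semicontinuous. Since $0\le V-V_n\le\gamma^n$, so is $V$. The Bellman maximum is therefore attained. On $(0,1)$ it is attained by a nonzero stake, because $V>0=g$ there.

Suppose $V$ is constant on some interval. Take a level set of greatest length $\ell>0$. It contains its left endpoint $a\in(0,1)$. Let $(i,x,y)$ be a conserving bet at $a$. If $t\in[x,y]$ and $t-x<\ell/(1-\rho)$, then $M_i(t,y)\in[a,a+\ell)$, so excessivity gives $V(t)=V(x)$. Since $V(x)<V(a)$, the point $a$ is not such a $t$. The level set of $x$ therefore has length at least $\ell/(1-\rho)>\ell$, a contradiction. ∎

**Theorem 6.** *Let $V$ be the optimal value function of a win–lose MDP satisfying (ABC).*

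1. *If $V$ has a finite nonzero derivative at $s\in(0,1)$, then some optimal policy from $s$ stops within a bounded number of rounds.*
2. *If $g$ takes finitely many values, there are only countably many such $s$. Hence $V'=0$ almost everywhere.*
3. *If $g$ is the indicator of the target, $V$ is strictly increasing, and it is continuous when $\gamma=1$.*

*Proof.* At such an $s$ we have $W(s)=V(s)$ and $W'(s)=V'(s)>0$. Grow a binary tree from $s$ as follows. A node $z$ with $W(z)=g(z)$ is a leaf; this includes $z=0$ and $z=1$. At any other node, take a conserving bet and make its outcomes the children. By (1), every node in $(0,1)$ has a positive supergradient, so Lemma 3 always supplies the bet.

By Lemma 4 and König's lemma, the tree is finite. Following it and stopping at the leaves earns exactly $W(s)=V(s)$. This proves part 1.

At a leaf $z\in(0,1)$, the positive supergradient gives $g(z-h)\le W(z-h)<W(z)=g(z)$ for small $h>0$. If $g$ takes finitely many values, $z$ must be one of its jump points. So $s$ is obtained from $0$, $1$ and these jump points by finitely many applications of the $M_i$. There are countably many such numbers. A monotone function has a finite derivative almost everywhere, which proves part 2. Part 3 is Lemma 5. ∎

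### 4.2 Analysis of Three Outcomes

Now let $\gamma=1$. Fix $\varepsilon>0$ and a casino of two-outcome tables $(r_i,w_i)$ with value function $V$. We construct the polygon first and find its tables afterwards. Lemma 7, Claim 8 and Lemma 9 concern the polygon. Lemmas 10 and 11 supply the tables.

For a continuous strictly increasing $F$ and $0\le x<y\le1$, define the *window*
$$F_{x,y}(t)=\frac{F(x+t(y-x))-F(x)}{F(y)-F(x)},\qquad 0\le t\le1.$$
An increasing homeomorphism $F$ of $[0,1]$ satisfies the *casino inequality* if $F_{x,y}\ge F$ for all windows. We call $F$ *strict* if $F_{x,y}>F$ on $(0,1)$ whenever $(x,y)\ne(0,1)$. The inequality, and its preservation under infima and composition, go back to Dubins & Savage (1965). We include the short proofs needed here.

Write
$$\bar F(h)=1-F(1-h),\qquad m_\Lambda(t)=\frac{t}{t+\Lambda(1-t)}.$$
The symbol $\asymp$ means equality up to factors bounded above and below.

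**Lemma 7 (A profile).** *There are numbers $\alpha>1>\beta>0$, $\theta>1/\beta$ and $\Lambda>\theta^2$, functions $P(s)=c_0s^\alpha$ and $R(h)=c_1h^\beta$, and a strict $F$ with the following properties.*

- *(F1) $F\le V+\varepsilon/2$, $F\le m_\Lambda$, and $F(r_i)>w_i$ for all $i$.*
- *(F2) $F'(s)\asymp s^{\alpha-1}(1-s)^{\beta-1}$ almost everywhere. On each compact subinterval of $(0,1)$, $F$ is semiconcave, meaning that $F(s)-Ks^2$ is concave for some $K$.*
- *(F3) $F\le P$ and $\bar F\ge R$ on $[0,\frac12]$, with equality near $0$.*
- *(F4)* $\displaystyle\sup_{y\ge1/4}\Big(\frac{F(y)}{P(y)}+\frac{F(2y)}{P(2y)}\Big)<2<\inf_{1/4\le h\le1/2}\Big(\frac{\bar F(h)}{R(h)}+\frac{\bar F(2h)}{R(2h)}\Big).$

*Proof.* **The middle.** Take a smooth probability density $k$ supported in $(0,1)$, and for small $\eta>0$ put
$$H(t)=\eta t+\int V\big((1-\eta)t+\eta\tau\big)\,k(\tau)\,d\tau.$$
Then $H$ is smooth and $H'\ge\eta$. Excessivity of $V$ gives $H_{x,y}(r_i)\ge w_i+\eta(r_i-w_i)/\max H'$ for every window.

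Let $B=\inf_{x<y}H_{x,y}$, so that $B(r_i)>w_i$. Since $V$ is continuous, $B\le H_{0,1}\le V+\varepsilon/2$ for small $\eta$. Very short windows show that $B(t)\le t$. The windows of $H$ have first derivatives uniformly bounded above and away from zero, and uniformly bounded second derivatives. So $B$ is bi-Lipschitz and semiconcave.

If $G$ is a window of $H$, then so is every window of $G$. Hence
$$G(x+t(y-x))\ge(1-B(t))\,G(x)+B(t)\,G(y)\ge(1-B(t))\,B(x)+B(t)\,B(y).$$
Taking the infimum over $G$ shows that $B$ satisfies the casino inequality.

Let $m=m_\Lambda$ with $\Lambda>1$. Direct calculation gives $m_{x,y}=m_{\Lambda'}$, where
$$\Lambda'=\frac{x+\Lambda(1-x)}{y+\Lambda(1-y)}.$$
This is less than $\Lambda$ unless $(x,y)=(0,1)$, so $m$ is strict. The function $B\circ m$ is strict too, because
$$(B\circ m)_{x,y}=B_{m(x),m(y)}\circ m_{x,y}\ge B\circ m_{x,y}.$$
It is bi-Lipschitz and semiconcave, being the infimum of the functions $H_{x,y}\circ m$, and it is at most $\min\{B,m\}$. Fix $\Lambda>1$ so close to $1$ that $B(m(r_i))>w_i$ for all $i$, and fix $\theta$ with $1<\theta^2<\Lambda$.

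**The ends.** For small $\nu>0$, put $\alpha=1+\nu$ and $\beta=1-\nu$. Let $A$ be the distribution function whose density is proportional to $(2s)^\nu$ on $[0,\frac12]$ and to $(2-2s)^{-\nu}$ on $[\frac12,1)$. On $[0,\frac12]$ we have $A=P$ and $\bar A=R$, for constants $c_0,c_1$ that tend to $1$ as $\nu\to0$.

Note that $A''/A'=\nu/\min\{s,1-s\}$. For $s=x+t(y-x)$,
$$\frac{A_{x,y}''(t)}{A_{x,y}'(t)}=\frac{\nu\,(y-x)}{\min\{s,1-s\}}\le\frac{\nu}{\min\{t,1-t\}}=\frac{A''(t)}{A'(t)}.$$
Equality for all $t$ occurs only when $(x,y)=(0,1)$. In every other case $A_{x,y}\circ A^{-1}$ is concave, is not linear, and fixes $0$ and $1$. So $A$ is strict.

**The profile.** Let $F=\min\{A,\,B\circ m\}$. Let $(x,y)\ne(0,1)$ and $0<t<1$, and let $G$ be whichever of the two functions attains the minimum at $s=x+t(y-x)$. Then
$$F(s)>(1-G(t))\,G(x)+G(t)\,G(y)\ge(1-F(t))\,F(x)+F(t)\,F(y),$$
so $F$ is strict. Since $B\circ m$ is bi-Lipschitz, $F=A$ near both endpoints. This gives (F2) and (F3). For small $\nu$ we have $\theta>1/\beta$ and $A(r_i)>w_i$, which gives (F1).

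For $y\ge\frac14$ and $\frac14\le h\le1$, the bound $F\le m$ gives
$$\frac{F(y)}{P(y)}\le\frac{4^\nu}{c_0}\cdot\frac{m(\min\{y,1\})}{y},\qquad\frac{\bar F(h)}{R(h)}\ge\frac{4^{-\nu}}{c_1}\cdot\frac{\bar m(h)}{h}.$$
The function $m(\min\{y,1\})/y$ is continuous, is less than $1$ except at $y=1$, and vanishes at infinity. The function $\bar m(h)/h$ is continuous and exceeds $1$ except at $h=1$. Both prefactors tend to $1$ as $\nu\to0$, so (F4) holds for small $\nu$. ∎

**The polygons $U_n$.** Fix a power of two $\delta\le\frac14$ such that $F=P$ and $\bar F=R$ on $[0,2\delta]$. Interpolate $F$ linearly at the points $2^{-i/n}$ and $1-2^{-i/n}$, for $i\ge n$. Then make two modifications.

1. The interpolant has finitely many concave corners, all in $[2\delta,1-2\delta]$. Wherever the slope drops by a factor greater than $\theta$, cut the corner off with short pieces of decreasing intermediate slopes, so that each drop is by a factor of at most $\theta$. Make the cuts in disjoint neighborhoods inside $(\delta,1-\delta)$, lowering the function by at most $1/n$.
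2. Choose one linear piece in $[1-\delta,1-\delta/2]$, with slope $\sigma$. In its interior insert a *bump*: four consecutive pieces of slopes $\theta^2\sigma,\ \theta\sigma,\ \sigma,\ \sigma/\theta$, which rise above the old line and return to it. Repeat the bump at all smaller scales, using the symmetry $(h,v)\mapsto(h/2,\,2^{-\beta}v)$ of the reflected graph.

Call the result $U_n$. The right endpoint of the steepest piece of a bump is a *landing point*.

Let $P_n$ and $R_n$ be the functions on $[0,\infty)$ that agree with $U_n$ and $\bar U_n$ on $[0,\delta]$ and satisfy
$$P_n(2s)=2^\alpha P_n(s),\qquad R_n(2h)=2^\beta R_n(h).$$
Thus $P_n$ is the interpolant of $P$ at the points $2^{i/n}$, $i\in\mathbb Z$, and $R_n$ is at most the corresponding interpolant of $R$.

**Claim 8.** *The polygons have the following properties, where (c) and (d) hold for all large $n$.*

- *(a) The ratios $U_n/F$, $\bar U_n/\bar F$, $P_n/P$, $P_n'/P'$ and $R_n/R$ tend to $1$ uniformly. Also $U_n'(s)\asymp s^{\alpha-1}(1-s)^{\beta-1}$, with constants independent of $n$.*
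- *(b) At each corner, the right slope is at least $1/\theta$ times the left slope. For $s<s'$ in a fixed compact subset of $(0,1)$, we have $U_n'(s')\le(\theta^2+o(1))\,U_n'(s)$ as $s'-s\to0$ and $n\to\infty$.*
- *(c) $U_n(y)+2^{-\alpha}U_n(2y)\le2P_n(y)$ for $y\ge0$, and $\bar U_n(h)+2^{-\beta}\bar U_n(2h)\ge2R_n(h)$ for $0\le h\le\frac12$.*
- *(d) If $z$ is a landing point with left slope $S$, then $U_n(z+e)-U_n(z)\le Se/\theta$ for all $e\ge0$.*

*Proof.* Each interpolation interval has length $O(1/n)$ relative to its distance from $\{0,1\}$. The modifications preserve monotonicity and change slopes by bounded factors. This gives (a).

The first part of (b) holds by construction. Before the bumps are inserted, semiconcavity gives the second part with $1$ in place of $\theta^2$, and cutting corners preserves this. A sufficiently short interval in the compact set meets at most one bump. From left to right, a bump multiplies slopes by $1,\theta^2,\theta,1,1/\theta,1$. A later factor is never more than $\theta^2$ times an earlier one.

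By (F3) and the direction of the modifications, $U_n\le P_n$ and $\bar U_n\ge R_n$ on $[0,\frac12]$. This gives (c) for arguments up to $\frac14$. For larger arguments, use (F4) and (a).

For (d), let $h=1-z$ and $\sigma=S/\theta^2$. Uniformly over landing points, $\sigma=(1+o(1))\,\beta R(h)/h$. Fix $\xi\in(0,\frac14)$ with $(1-\xi)^{\beta-1}<\theta$. For large $n$, every slope on $[z,z+\xi h]$ is at most $\theta\sigma$, which handles $e\le\xi h$. For $\xi h\le e\le h$, concavity of $R$, part (a) and $\theta>1/\beta$ give
$$R_n(h)-R_n(h-e)\le(1+o(1))\,eR(h)/h\le\theta\sigma e .$$
For $e>h$ the left side of (d) no longer grows. ∎

**Lemma 9 (Windows).** *Let $T\subset(0,1)$ be compact and let $\delta_1>0$. There is $c_*>0$ such that, for all large $n$,*
$$(U_n)_{x,y}(t)\ge U_n(t)+c_*$$
*whenever $t\in T$ and either $x\ge\delta_1$ or $y\le1-\delta_1$.*

*Proof.* Otherwise there is a sequence of such $(n,x,y,t)$ with $n\to\infty$ and $\limsup\,[(U_n)_{x,y}(t)-U_n(t)]\le0$.

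If $y\le\delta/2$, doubling $x$ and $y$ leaves the window function unchanged. If $x\ge1-\delta/2$, so does doubling $1-x$ and $1-y$. We may therefore assume that $y>\delta/2$ and $x<1-\delta/2$, with $(x,y)$ still bounded away from $(0,1)$. Pass to a subsequence along which $x$, $y$ and $t$ converge.

If the limits of $x$ and $y$ differ, uniform convergence contradicts the strictness of $F$. If they coincide, they lie in $(0,1)$. Claim 8(b) then gives $\liminf\,(U_n)_{x,y}(t)\ge m_{\theta^2}(t)$ at the limiting $t$. This exceeds $m_\Lambda(t)\ge F(t)$, again a contradiction. ∎

We specify a table by giving one of its bets. Its other bets with nonzero stake are the images of that bet under the increasing affine maps that keep the lowest outcome nonnegative.

For an integer $j\ge1$, let $N$ range over $\{2^j,2^{j+1}\}$, and define two three-outcome tables.

- The *lower table* moves $s$ to $Ns$ with probability $\frac12N^{-\alpha}$ for each $N$, and otherwise to $0$.
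- The *upper table* moves $1-h$ to $1-Nh$ with probability $\frac12N^{-\beta}$ for each $N$, and otherwise to $1$.

By the scaling of $P_n$ and $R_n$, these bets are conserving for $U_n$ when $s$, respectively $h$, lies in $(0,s_0]$, where $s_0=2^{-j-1}\delta$.

**Lemma 10 (The two ends).** *There is a $j$ such that, for all large $n$, $U_n$ is excessive for the lower and upper tables.*

*Proof.* Write $U=U_n$. The positive constants $c,C,K$ below do not depend on $n$ or $j$.

**Lower table.** For $x\ge0$, $h>0$ and $x+h<1$, we need
$$U(x+h)-U(x)\ \ge\ \tfrac12\sum_NN^{-\alpha}\big(U(x+Nh)-U(x)\big).\tag{4}$$
The mean of $(1-s)^{\beta-1}$ over any $[x,y]\subseteq[0,1]$ is at most $(1-x)^{\beta-1}/\beta$. So Claim 8(a) gives
$$U(x+h)-U(x)\ge c\,h\,x^{\alpha-1}(1-x)^{\beta-1},$$
$$U(x+Nh)-U(x)\le C\,Nh\,(x+Nh)^{\alpha-1}(1-x)^{\beta-1}.$$
For $x>0$, the ratio of the right side of (4) to its left side is thus at most $C(2^{-j}+h/x)^{\alpha-1}$. Hence there is a $K$ such that (4) holds when $x\ge Kh$ and $2^j\ge K$.

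Now let $x<Kh$. If $h\ge\delta/(K+1)$, the left side of (4) is at least a positive constant, and the right side is at most $2^{-j\alpha}$. So (4) holds for large $j$.

Otherwise $x+h\le\delta$. Since $P_n'/P'\to1$ uniformly, for large $n$ the left side equals
$$P_n(h)+\int_0^x\big(P_n'(\tau+h)-P_n'(\tau)\big)\,d\tau\ \ge\ P_n(h)+c\,xh^{\alpha-1}.$$
Put $h'=h+2^{-j}x\le2h$. By monotonicity and Claim 8(c), the right side is at most
$$\tfrac12\sum_NN^{-\alpha}U(Nh')\le P_n(h')\le P_n(h)+C\,2^{-j}xh^{\alpha-1}.$$
So (4) holds for large $j$ in this case too.

**Upper table.** A bet that passes the target is no better than the smaller stake that reaches it exactly. It therefore suffices to prove, for $d\ge0$, $h>0$ and $d+2^{j+1}h\le1$, that
$$\bar U(d+h)-\bar U(d)\ \le\ \tfrac12\sum_NN^{-\beta}\big(\bar U(d+Nh)-\bar U(d)\big).\tag{5}$$
The mean of $(1-\tau)^{\alpha-1}$ over any $[d,d']\subseteq[0,1]$ is at least $(1-d)^{\alpha-1}/\alpha$. For $d>0$, Claim 8(a) gives
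$$\bar U(d+h)-\bar U(d)\le C\,h\,d^{\beta-1}(1-d)^{\alpha-1},$$
$$\bar U(d+Nh)-\bar U(d)\ge c\,Nh\,(d+Nh)^{\beta-1}(1-d)^{\alpha-1}.$$
The ratio of the right side of (5) to its left side is thus at least $c\,(2^{-j}+h/d)^{\beta-1}$. Hence there is a $K$ such that (5) holds when $d\ge Kh$ and $2^j\ge K$.

Now let $d<Kh$. For large $j$ we have $d+h\le\delta$. We claim that, for large $n$,
$$R_n(d+h)-R_n(h)\le(1-c)\,R_n(d).$$
When $d/h$ is below a small constant, the left side is at most $Cdh^{\beta-1}\le\frac12R_n(d)$. On the remaining compact range of $d/h$, the claim follows from $(d+h)^\beta<d^\beta+h^\beta$ and $R_n/R\to1$.

The left side of (5) is therefore at most $R_n(h)-cR_n(d)$. By Claim 8(c), the right side is at least
$$\tfrac12\sum_NN^{-\beta}\bar U(Nh)-2^{-j\beta}R_n(d)\ \ge\ R_n(h)-2^{-j\beta}R_n(d).$$
This proves (5) for large $j$. ∎

Fix this $j$, and put $T=[s_0,1-s_0]$. Note that $T$ does not depend on $n$.

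**Lemma 11 (The middle).** *For all large $n$, the interval $T$ is a finite union of intervals, each having a three-outcome table such that $U_n$ is excessive for the table and staking everything is conserving throughout that interval.*

*Proof.* Write $U=U_n$. By Claim 8(a), $\bar U(d)\asymp d^\beta$ and $U(x)\asymp x^\alpha$ near $0$. Since $\beta<1<\alpha$, there is $\delta_1\in(0,\frac12]$, independent of $n$, such that for $t\in T$ and $0\le d,x\le\delta_1$,
$$U(t)-U(t(1-d))\le\tfrac12U(s_0)\,\bar U(d),\tag{6}$$
$$U(x)\le\tfrac12s_0\,x\inf_{[s_0/2,\,1)}U'.\tag{7}$$
Take $c_*$ from Lemma 9, and fix a large $n$.

Let $z$ be a landing point with left slope $S$. Split $T$ into finitely many intervals $[t,t']$ on which $U$ is linear. Make them so short that $z_0=zt/t'$ lies in the steep piece ending at $z$. For one such interval, with slope $u$, define
$$p_1=\frac{tu}{z_0S},\qquad p_2=U(t)-p_1U(z_0),\qquad p_0=1-p_1-p_2.$$
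Its table is specified by the bet that moves $t$ to $0$, $z_0$, $1$ with probabilities $p_0$, $p_1$, $p_2$.

As $z\to1$ through landing points, $S\to\infty$. So $z_0\to1$ and $p_1\to0$, uniformly over the intervals. We can therefore choose $z$ so that, for all of them,
$$z_0\ge1-\tfrac12s_0,\qquad p_2\ge\tfrac12U(s_0),\qquad p_0>0,\qquad p_1+p_2\le U(t)+c_*,$$
and so that $[t',t'/z]$ lies in $(0,1)$ and contains at most one corner of $U$.

A general bet at this table has lowest outcome $x\ge0$, highest outcome $y>x$, and is made at capital $s=x+t(y-x)$. We must show that
$$p_0U(x)+p_1U\big(x+z_0(y-x)\big)+p_2U(y)\ \le\ U(s).\tag{8}$$
This is trivial if $s\ge1$.

**Case (I): $x=0$ and $y\ge1-\delta_1$.** The left side of (8) is $L(y)=p_1U(z_0y)+p_2U(y)$. There are four ranges.

- For $y=1-d\le1$, inequality (6) gives $L(y)\le U(t)-p_2\bar U(d)\le U(ty)$.
- For $1\le y\le t'/t$, we have $L(y)=U(t)+p_1Sz_0(y-1)=U(ty)$. So staking everything is conserving on $[t,t']$.
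- For $t'/t\le y\le1/z_0$, Claim 8(d) gives $L(y)\le U(t')+u\,(ty-t')/\theta$. The interval $[t',ty]$ contains at most one corner, so by Claim 8(b) the slopes of $U$ on it are at least $u/\theta$. Hence $L(y)\le U(ty)$.
- For $y\ge1/z_0$, the function $L$ is constant while $U(ty)$ is nondecreasing.

**Case (II): $0<x\le\delta_1$ and $y\ge1-\delta_1$.** Put $y'=y+x(1-z_0)/z_0$. Then $y'\ge y$ and $z_0y'=x+z_0(y-x)$. By Case (I), the left side of (8) is at most $U(x)+U(ty')$. Moreover $ty'\ge s_0/2$ and
$$s-ty'=x\,(1-t/z_0)\ge s_0x/2.$$
So (7) gives $U(x)+U(ty')\le U(s)$.

**Case (III): $x>\delta_1$ or $y<1-\delta_1$.** Put $\hat y=\min\{y,1\}$. The left side of (8) is at most
$$U(x)+(U(t)+c_*)\big(U(\hat y)-U(x)\big).$$
By Lemma 9 this is at most $U(x+t(\hat y-x))\le U(s)$. ∎

**Theorem 12.** *Let $\gamma=1$ and $\varepsilon>0$, and let $V$ be the optimal value function of a casino of two-outcome tables. One can add finitely many unfavorable three-outcome tables so that the new optimal value function $U$ is a polygon and $V\le U\le V+\varepsilon$.*

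*Proof.* Take $U=U_n$ with $n$ so large that Lemmas 10 and 11 apply, $U\le V+\varepsilon$, and $U(r_i)>w_i$ for all $i$. The new tables are those of the two lemmas, and $U$ is excessive for them.

Each new table is unfavorable. A small stake inside a linear piece of $U$ shows that $\mathbb EX\le0$. If $\mathbb EX=0$, a small stake at one of the strictly convex corners in $(0,\delta)$ would increase the expectation of $U$, which is impossible.

Consider the policy that uses the conserving bet of the lower table on $(0,s_0)$, those of Lemma 11 on $T$, and that of the upper table on $(1-s_0,1)$. Let $S_k$ be the capital, capped at $1$. Then $U(S_k)$ is a bounded martingale, so $S_k$ converges almost surely.

On each compact subset of $(0,1)$, both the stake and the probability of losing it are bounded below. The limit is therefore $0$ or $1$. From $(1-s_0,1)$, every round reaches the target with a fixed positive probability. So, almost surely, the limit is $1$ only if the target is reached in finite time. The policy thus succeeds with probability $U(S_0)$. Together with excessivity, this shows that $U$ is the optimal value function for the new tables alone.

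It remains to check the old tables. For $0\le x<y\le1$, the window $U_{x,y}$, extended by $1$, is excessive for the new tables, because the map $t\mapsto x+t(y-x)$ sends bets to bets. By minimality $U_{x,y}\ge U$. In particular $U_{x,y}(r_i)>w_i$, which is excessivity for the old tables when $y\le1$. Bets that pass the target are covered by monotonicity.

Hence $U$ is the optimal value function of the enlarged casino. Adding tables cannot lower the value, so $U\ge V$. ∎

Infinitely many pieces cannot be avoided. In any casino, $\mathbb E(1+X)^q<1$ for all tables when $q>1$ is close to $1$. By convexity in the stake, $\min\{s,1\}^q$ is then excessive. The value is therefore positive and at most $s^q$ for $s\in(0,1)$, so it is not linear near $0$.

## 5 Conclusion and Future Works

The singularity of the Gambler's problem does not depend on its formula, on bold play, or on linear dynamics. It occurs for every finite list of unfavorable two-outcome games, and on an open set of nonlinear MDPs. With three outcomes it can be removed at an arbitrarily small change in value.

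Our results concern a one-dimensional state, and the tables in Theorem 12 are tuned to the polygon. We do not know whether absolute continuity holds for a set of casinos of positive measure, or for a casino with a single three-outcome table. We also leave open whether the measure $dV$ in Proposition 1 always has dimension less than one.
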